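\documentclass[twoside]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newcommand{\aF}{\mathcal{F}}
\newcommand{\aP}{\mathcal{P}}
\newcommand{\aX}{\mathcal{X}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Util}{\mathrm{Util}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Bicore Feedback Gives Mean-Based Bid Shading a $1-1/e$\\ Welfare Guarantee in First-Price Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
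When ads are complements, a first-price auction with $n$ bidders can have equilibria with only about $1/n$ of the optimal welfare. We show that for a standard class of bid shading algorithms, post-auction feedback alone can reduce this loss to a constant factor. Our bidders take the reported minimum-bid-to-win at face value and use a shading rule that is nearly best on past reports, as follow-the-leader and multiplicative weights do. The rules may be a grid of multipliers, or any finite lattice of rules containing such a grid. If each bidder has a single value for winning and the reports lie in the bicore of Lahaie, Schaeffer and Zhou, then every sequence of auctions with downward-closed constraints attains $1-1/e$ of the optimal welfare, up to discretization and learning errors. A randomized variant gives the same guarantee in expectation for arbitrary valuations shaded proportionally, still with one number per bidder. For single-value bidders we determine the worst-case efficiency of the three proposed feedback policies as $n$ grows: it is $1-1/e$ for the bicore, about $0.466$ for the core, and $(1+o(1))/n$ for VCG. We also obtain a smaller constant for single-value bidders who minimize swap regret on the reports, under a natural tie-breaking rule for the feedback.
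\end{abstract}

\section{Introduction}

Advertisers in first-price auctions leave the choice of a bid to a shading algorithm. The algorithm learns from the minimum-bid-to-win that the exchange reports after each auction, and settles on a way of bidding that would have done well against past reports. With a single ad slot this arrangement has a good worst-case guarantee. Bidders who learn without regret obtain at least $1-1/e$ of the optimal welfare~\citep{st13}.

Video advertising breaks the guarantee. A commercial break, or pod, holds several ads under constraints on duration and on which brands may appear together, and these constraints make ads complements. Consider a pod that fits either $k$ short ads or one long ad. There are $k$ short ads and two long ads, all of value 1. If the long ads bid 1 and the short ads bid 0, no bidder can gain by changing its bid, and welfare is $1/k$ of the optimum. The obvious extension of the minimum-bid-to-win reinforces this outcome. It tells each short ad that it would have had to bid 1, so the ad learns that there is no point in trying.

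\citet{lsz25} asked what an exchange should report in such auctions, and proposed three policies. \emph{VCG} feedback is the extension just described. \emph{Core} feedback reports discounts that all winners could take together, and raises that all losers could make together, without displacing the allocation. \emph{Bicore} feedback requires the allocation to survive both kinds of update at once. In the example, the last two policies would divide the missing unit of revenue among the short ads. Lahaie et al.\ compared the policies by simulating one update rule on repetitions of a fixed auction with three to five bidders. This leaves open what the policies guarantee when the auctions keep changing and the bidders learn from their whole history.

\paragraph{Our contributions.}
We answer this question for \emph{empirical} bidders. Such a bidder scores each of its bidding rules on the past reports, and almost always uses a rule whose score is close to the best. The class includes follow-the-leader, multiplicative weights, and the other mean-based algorithms of \citet{bmsw18}. The rules can be a grid of shading multipliers, or any finite class that contains such a grid and is closed under pointwise maximum and minimum. In this summary we omit the errors due to the grid and to learning.

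Our main result (Theorem~\ref{thm:main}) concerns bidders with a single value for winning. Under bicore feedback, empirical bidders obtain $1-1/e$ of the optimal welfare in \emph{every} sequence of auctions with downward-closed constraints. Values, participants and constraints may change adversarially, and the seller may report any point of the bicore. The constant is the best that the usual minimum-bid-to-win could guarantee even for one slot. The bound also holds for every coalition, so the long-run outcome is in an approximate core with respect to the true values. It degrades gracefully when winners are determined by an approximation algorithm.

We then allow arbitrary valuations over allocations (Theorem~\ref{thm:general}). Bidders scale their valuations down by a factor, and the seller sends each of them one number drawn from the bicore of an auxiliary auction. The guarantee is again $1-1/e$, now in expectation, with no restriction on complementarities.

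For single-value bidders we determine the worst case of all three policies (Theorem~\ref{thm:policies}).
\begin{center}
\begin{tabular}{lccc}
\toprule
Feedback policy & VCG & Core & Bicore \\
\midrule
Worst-case efficiency as $n\to\infty$ & $(1+o(1))/n$ & $\approx 0.466$ & $1-1/e\approx 0.632$\\
\bottomrule
\end{tabular}
\end{center}
We also characterize, up to a constant factor, the efficiency of every deterministic, memoryless and scale-invariant policy that stays within the VCG discounts and raises (Theorem~\ref{thm:necessary}). Finally, a constant guarantee is not special to empirical bidders. Single-value bidders who minimize swap regret on the reports obtain $3/40$ of the optimal welfare under core or bicore feedback with least-norm tie-breaking (Theorem~\ref{thm:swap}).

The main obstacle is that a bicore report depends on the bid of the agent who receives it. Standard welfare proofs begin with the no-regret inequality, and under such reports every algorithm can have linear regret (Example~\ref{ex:regret}). We replace that inequality with a different one. An empirical bidder's best score is bounded by the surplus it would have earned by \emph{paying the reported prices} on its wins. The bicore is exactly the condition that makes the reported prices cancel when these bounds are added up.

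\paragraph{Incentives.}
As in the work of Lahaie et al., our agents act on the feedback and do not strategize against it. This assumption has real content. A bicore raise is a share of what a group would need, and a bidder who makes the raise alone may still lose. The assumption also cannot be dropped. Proposition~\ref{prop:rational} gives pod auctions where, whatever the feedback, bidders with no regret in their actual utilities obtain only an $O(\log n/n)$ fraction of the optimal welfare. Our results are therefore not bounds on the price of anarchy, and they do not promise any utility to an individual bidder.

\paragraph{Related Work.}
\citet{bw86} showed that first-price menu auctions have efficient equilibria with payoffs in the core. \citet{hjw13} gave behavioral axioms under which bids approach such outcomes when one auction is repeated. Worst-case equilibria are much less favorable. For single-minded bidders and $m$ items, their efficiency is $1/m$ when the highest total bid wins, and a greedy allocation rule improves this to order $1/\sqrt m$~\citep{lb10,hht23}; see \citet{h26} for a recent survey. Constant guarantees are known for several formats when complements are excluded~\citep{st13,ffgl13}. We know of no earlier constant guarantee for learning bidders that changes only the feedback and allows arbitrary complementarities.

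We borrow several ideas from this literature. The integral in Lemma~\ref{lem:integral} is the randomized deviation of \citet{st13}. The division of the argument into a bound for one bidder and a bound for one auction follows \citet{hht23}, who compare revenue with the true critical bids. \citet{dk15} show that this comparison characterizes what smoothness can prove. Theorem~\ref{thm:necessary} is an analogous statement for reported prices. Our revenue bound and the deviation in Section~\ref{sec:swap} are adapted from the single-item analysis of \citet{fln16}.

\citet{bmsw18} showed that a seller who designs the allocation and payment rules can exploit a mean-based buyer. \citet{dhlz22} and \citet{kn22} study the convergence of such learners in single-item auctions. Feedback has been treated as a design instrument by \citet{e08} and \citet{j11}. Its effect on one bidder's regret is studied by \citet{cccfl24} and, when it is manipulated, by \citet{ftp26}. Monotone and Lipschitz bidding rules, which our class accommodates, appear in the work of \citet{hzfow20}.

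\paragraph{Outline.}
Section~\ref{sec:model} gives the model. Section~\ref{sec:single} analyzes a single bidder, and Section~\ref{sec:main} proves the welfare guarantees for the bicore. Section~\ref{sec:policies} compares feedback policies; its constructions are in the appendix. Section~\ref{sec:swap} treats swap regret, and Section~\ref{sec:conclusion} lists open questions.

\section{Model and Preliminaries}
\label{sec:model}

There is a set $N$ of $n$ agents, and there are $T$ rounds. For a vector $y$ and a set $S$ we write $y(S)=\sum_{i\in S}y_i$. In round $t$, the sets of agents that can win together form a downward-closed family $\aF_t$. Agent $i$ has a value $v_i^t\in[0,1]$ for winning and bids $b_i^t\in[0,v_i^t]$. This covers pods with duration and exclusion constraints, as well as single-minded combinatorial auctions. We use this single-value model everywhere except in Section~\ref{sec:general}.

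The seller selects a set $W_t\in\aF_t$ of maximum total bid and charges the winners their bids. Ties are broken by a fixed order in which larger sets come first. An agent that belongs to no feasible set is \emph{absent}, and its value, bid and feedback are zero. A \emph{run} is a realized sequence of auctions, bids and feedback. Each auction may depend arbitrarily on the past. We write
\[
\Wel=\sum_t v^t(W_t),\qquad \Rev=\sum_t b^t(W_t),\qquad
\Opt(C)=\sum_t\max_{S\in\aF_t,\ S\subseteq C}v^t(S),
\]
and $\Opt=\Opt(N)$. The total utility of a coalition $C$ is $\Util(C)=\sum_t (v^t-b^t)(W_t\cap C)$.

\paragraph{Feedback.}
We recall the policies of \citet{lsz25}, dropping the index $t$. Let $V(A,B)$ be the maximum of $b(S)$ over feasible sets with $B\subseteq S\subseteq A\cup B$, or $-\infty$ if there is no such set. The \emph{bicore} consists of the discounts $\pi\ge0$ and raises $\mu\ge0$ that satisfy
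\begin{equation}\label{eq:bicore}
\pi(A)+\mu(B)\le V(N,\emptyset)-V(N\setminus A,B)\qquad\text{for all disjoint }A,B\subseteq N.
\end{equation}
The \emph{core constraints} are those in which $A$ or $B$ is empty. The \emph{VCG constraints} are those with $|A|+|B|=1$. The VCG, core and bicore \emph{policies} each maximize $\pi(N)+\mu(N)$ subject to their own constraints. With a single slot, the first two give the usual minimum-bid-to-win.

The VCG constraints force winners to have no raise, losers to have no discount, and $\pi_i\le b_i$. The feedback to an agent can thus be expressed as a \emph{price}: $p_i=b_i-\pi_i$ for a winner and $p_i=b_i+\mu_i$ for a loser. A price vector is \emph{valid} if $0\le p_i\le b_i$ for winners and $p_i\ge b_i$ for losers. The first part of the next lemma is the form that Theorem~2 of Lahaie et al.\ takes in our setting.

\begin{lemma}\label{lem:prices}
Let $W$ be any feasible set of maximum total bid, and let $p$ be valid for $W$.
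\begin{enumerate}
\item[(i)] The feedback is in the bicore if and only if $p(S)\le p(W)$ for all $S\in\aF$.
\item[(ii)] The raises satisfy the core constraints if and only if $p(S\setminus W)\le b(W\setminus S)$ for all $S\in\aF$.
\item[(iii)] The VCG constraints imply $p_i\le b(W)$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $p(S)\le p(W)$ can be written as
\[
\pi(W\setminus S)+\mu(S\setminus W)\le b(W)-b(S).
\]
It follows from~\eqref{eq:bicore} with $A=W\setminus S$ and $B=S\setminus W$, because $V(N\setminus A,B)\ge b(S)$. Conversely, let $S$ attain $V(N\setminus A,B)$. Then $\pi(A)\le\pi(W\setminus S)$ and $\mu(B)\le\mu(S\setminus W)$, so the displayed inequality gives~\eqref{eq:bicore}. Part (ii) is the same argument with $A=\emptyset$ and the discounts omitted. Part (iii) is clear for winners and absent agents. For any other agent the set $\{i\}$ is feasible, so $\mu_i\le b(W)-b_i$.
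\end{proof}

\paragraph{Empirical bidders.}
Fix an agent and drop its index. Before round $t$ it sees a signal $z_t$, which determines its value $v_t$ and may carry other information. A \emph{rule} $f$ maps each signal to a bid between zero and the value. The agent chooses from a finite class $\aP$ of rules with two properties.
\begin{itemize}
\item For each \emph{multiplier} $a\in\{0,1/K,\dots,1\}$, the class contains the rule that bids $a$ times the value.
\item The class is closed under pointwise minimum $\wedge$ and maximum $\vee$.
\end{itemize}
Let $h$ be the number of steps in a longest strictly increasing chain in $\aP$. For the multipliers alone, $h=K$. If the agent keeps a separate multiplier for each of $m$ segments of inventory, then $h\le mK$. Both properties survive if we keep only the rules whose bids are nondecreasing, or 1-Lipschitz, in the value.

The agent reads each report as it would in a single-slot auction. A bid $y$ \emph{clears} report $t$ if the agent won and $y\ge p_t$, or if the agent lost and $y>p_t$. The \emph{score} of a rule after $t$ rounds is
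\[
\sigma_t(f)=\sum_{s\le t}\bigl(v_s-f(z_s)\bigr)\,\one[f(z_s)\text{ clears report }s].
\]

\begin{definition}
An agent is \emph{empirical} on a run, with tolerance $\Delta$, if in all but at most $\Delta$ rounds it bids $f_t(z_t)$ for a rule $f_t\in\aP$ with $\sigma_{t-1}(f_t)\ge\max_{f\in\aP}\sigma_{t-1}(f)-\Delta$. The other rounds are \emph{exceptional}.
\end{definition}

Follow-the-leader is empirical with $\Delta=0$. Multiplicative weights with step size $1/\sqrt T$ picks a rule that trails by more than $\Delta$ with probability at most $|\aP|e^{-\Delta/\sqrt T}$. It is therefore empirical with $\Delta=\sqrt T\ln(|\aP|T^2)$, with probability at least $1-1/T$. More generally, a mean-based algorithm picks each rule that trails by $\gamma T$ with probability at most $\gamma$, where $\gamma=o(1)$. By Markov's inequality it is empirical with $\Delta=\sqrt\gamma\,T$, with probability at least $1-|\aP|\sqrt\gamma$.

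Different agents may use different classes and algorithms. We take $K$ to be common to all agents, let $h$ and $\Delta$ be common upper bounds, and write
\[
R=(h+1)(\Delta+1)
\]
for the learning error of an agent.

\section{A Single Bidder}
\label{sec:single}

\subsection{Regret Can Be Linear}

A conventional analysis would bound the best score by the agent's realized utility plus $o(T)$. No algorithm can ensure this under bicore feedback.

\begin{example}{\em (Linear regret)}\label{ex:regret}
\ There is one slot, the agent has value 1, and $K$ is a multiple of 4. In each round, with probability $1/2$ and unknown to the agent, a rival appears, bids 1 and wins ties. The seller then reports the agent's own bid as the price to both of them, which is an optimal choice for the bicore policy. Otherwise the agent wins and its price is 0. Let $\phi$ be the expected fraction of rounds in which the agent bids less than $1/4$. Its expected utility is at most $(3+\phi)T/8$. The multipliers $0$ and $1/4$ have expected scores $T/2$ and $3(1+\phi)T/8$. For every $\phi$, one of these exceeds the utility by at least $T/12$.
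\end{example}

\subsection{Reported Surplus}

Define the agent's \emph{reported surplus} $U_t$ as the sum of $v_s-p_s$ over the rounds $s\le t$ that it won, and let $U=U_T$. It is nondecreasing in $t$. The following lemma takes the place of the no-regret inequality. The idea is that a loss rewards only those rules that would have bid more than the agent did, and such a rule cannot be far ahead of some lower rule. Losses alone therefore cannot build up a large score.

\begin{lemma}\label{lem:surplus}
If an agent is empirical and its prices are valid, then $\sigma_T(f)\le U+R$ for all $f\in\aP$.
\end{lemma}
\begin{proof}
In each round, the rules $f\wedge g$ and $f\vee g$ place the same two bids as $f$ and $g$. Hence
\begin{equation}\label{eq:modular}
\sigma_t(f)+\sigma_t(g)=\sigma_t(f\wedge g)+\sigma_t(f\vee g).
\end{equation}
Let $h(f)$ be the number of steps in a longest strictly decreasing chain that starts at $f$. Let $E_t$ be the number of exceptional rounds up to $t$. We show by induction on $t$ that
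\begin{equation}\label{eq:induction}
\sigma_t(f)\le U_t+E_t+h(f)(\Delta+1)\qquad\text{for all }f\in\aP.
\end{equation}
This holds at $t=0$. If round $t$ is exceptional, the score rises by at most 1 and $E_t$ rises by 1. If the agent wins, a clearing bid is at least $p_t$, so the score rises by at most $v_t-p_t=U_t-U_{t-1}$. If $f(z_t)$ does not clear, the score is unchanged.

In the remaining case the round is not exceptional, the agent loses, and $f(z_t)>p_t\ge f_t(z_t)$. The rule $g=f\wedge f_t$ is then strictly below $f$, so $h(g)\le h(f)-1$. By~\eqref{eq:modular} and the choice of $f_t$,
\[
\sigma_{t-1}(f)=\sigma_{t-1}(g)+\sigma_{t-1}(f\vee f_t)-\sigma_{t-1}(f_t)\le\sigma_{t-1}(g)+\Delta.
\]
Thus $\sigma_t(f)\le\sigma_{t-1}(g)+\Delta+1$, and the induction hypothesis for $g$ gives~\eqref{eq:induction}. The lemma follows from $E_T\le\Delta$ and $h(f)\le h$.
\end{proof}

For $\lambda>0$ let $c_\lambda=1-e^{-\lambda}-\lambda/K$.

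\begin{lemma}\label{lem:integral}
Under the assumptions of Lemma~\ref{lem:surplus}, for every set $A$ of rounds and every $\lambda>0$,
\[
\sum_{t\in A}(c_\lambda v_t-p_t)\le\lambda(U+R).
\]
\end{lemma}
\begin{proof}
Take any real $a\in[0,1)$ and round it up to a multiplier. This multiplier clears every report with $p_t<av_t$, and earns at least $(1-a-1/K)v_t$ on it. It earns a non-negative amount in all other rounds. Lemma~\ref{lem:surplus} gives
\[
(1-a)\sum_{t\in A}v_t\one[p_t<av_t]\le U+R+\frac1K\sum_{t\in A}v_t.
\]
Divide by $1-a$ and integrate over $a\in[0,1-e^{-\lambda}]$. The integral of $1/(1-a)$ is $\lambda$. The integral of $v_t\one[p_t<av_t]$ is $\max\{(1-e^{-\lambda})v_t-p_t,0\}$. Rearranging proves the lemma.
\end{proof}

\section{Many Bidders and the Bicore}
\label{sec:main}

\subsection{Main Guarantee}

We state the main result with a slack parameter $\alpha$. By Lemma~\ref{lem:prices}(i), the bicore is the case $\alpha=1$.

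\begin{theorem}\label{thm:main}
Let $\alpha\ge1$. Suppose that in every round the seller selects a feasible set $W_t$, not necessarily optimal, and reports valid prices with
\begin{equation}\label{eq:alpha}
p^t(S)\le\alpha\,p^t(W_t)\qquad\text{for all }S\in\aF_t.
\end{equation}
Then for every set $C$ of empirical agents, however the other agents bid,
\[
\Rev+\Util(C)\ge\Bigl(\frac{1-e^{-\alpha}}{\alpha}-\frac1K\Bigr)\Opt(C)-|C|R.
\]
In particular, if all agents are empirical and all feedback lies in the bicore, then
\[
\Wel\ge\Bigl(1-\frac1e-\frac1K\Bigr)\Opt-nR.
\]
\end{theorem}
\begin{proof}
Let $S_t\subseteq C$ be a feasible set of maximum value in round $t$, and write $U^i$ for the reported surplus of agent $i$. Apply Lemma~\ref{lem:integral} to each $i\in C$, with $A$ the set of rounds in which $i\in S_t$. Adding the results gives, for every $\lambda>0$,
\begin{equation}\label{eq:master}
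c_\lambda\Opt(C)\le\sum_tp^t(S_t)+\lambda\sum_{i\in C}(U^i+R).
\end{equation}
Take $\lambda=\alpha$, use~\eqref{eq:alpha}, and divide by $\alpha$:
\begin{align*}
\frac{c_\alpha}{\alpha}\Opt(C)-|C|R
&\le\sum_t\bigl[p^t(W_t)+(v^t-p^t)(W_t\cap C)\bigr]\\
&=\sum_t\bigl[v^t(W_t\cap C)+p^t(W_t\setminus C)\bigr]\\
&\le\sum_t\bigl[v^t(W_t\cap C)+b^t(W_t\setminus C)\bigr]=\Rev+\Util(C).
\end{align*}
For $C=N$ the last expression is $\Wel$.
\end{proof}

The first inequality of the theorem is a relaxed core constraint for the true values. It limits what a coalition and the seller could gain by trading among themselves over the whole run. The seller does not need to know any values to compute the feedback. For follow-the-leader over the multipliers, the additive loss is $n(K+1)$, independent of $T$.

\paragraph{Corollaries.}
Computing exact feedback requires solving hard allocation problems. The parameter $\alpha$ lets the seller avoid this.

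\begin{corollary}
Suppose the seller has a deterministic algorithm that, given non-negative weights, finds a feasible set with at least $1/\alpha$ of the maximum weight. With polynomially many calls to it per round, the seller can select winners and feedback so that empirical agents obtain $\Wel\ge((1-e^{-\alpha})/\alpha-1/K)\,\Opt-nR$.
\end{corollary}
\begin{proof}
Let $W$ be the output on the bids, and start from $p=b$. Fix a step size $\eta>0$. For each agent that is not absent, move its price in steps of $\eta$: down but not below zero for a winner, and up for a loser. Accept a step if the output $S'$ on the new prices satisfies $p(S')\le p(W)$. Otherwise undo the step and pass to the next agent. At the start and after each accepted step, $p(S)\le\alpha p(S')\le\alpha p(W)$ for every feasible $S$, so Theorem~\ref{thm:main} applies. No price exceeds $\alpha n$, so there are $O(\alpha n^2/\eta+n)$ calls. The process may also be stopped after any number of calls.
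\end{proof}

Competition also yields revenue. The next bound has the same form as the tight bound of \citet{fln16} for $r$ identical bidders and a single item.

\begin{corollary}
Suppose all feedback lies in the bicore, and there are $r\ge2$ disjoint sets $C_1,\dots,C_r$ of empirical agents with $\Opt(C_j)=\Opt$ for each $j$. Then $\Rev\ge(1-re^{1-r}-r^2/K)\,\Opt-rnR$.
\end{corollary}
\begin{proof}
Let $P=\sum_tp^t(W_t)\le\Rev$. The reported surpluses are non-negative and add up to $\Wel-P\le\Opt-P$. Summing~\eqref{eq:master} over the $r$ sets gives $rc_\lambda\Opt\le rP+\lambda(\Opt-P+nR)$. Now take $\lambda=r-1$.
\end{proof}

\subsection{General Valuations}
\label{sec:general}

Now let round $t$ have an arbitrary finite set $\aX_t$ of allocations, and let each agent have an arbitrary valuation $v_i^t:\aX_t\to[0,1]$. Welfare and its optimum are defined in the usual way. We again drop the index $t$.

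Let $\bar v_i=\max_xv_i(x)$; the agent is absent if this is zero. The \emph{shape} of its valuation is $q_i=v_i/\bar v_i$. A \emph{proportional bid} consists of the shape and a number $b_i\in[0,\bar v_i]$, and offers $b_iq_i(x)$ for allocation $x$. The seller selects an allocation with the highest total offer and charges the offers. The agent picks $b_i$ as in Section~\ref{sec:model}, with $\bar v_i$ as its value. Here we depart from Lahaie et al., whose bid updates are additive.

An agent may now obtain any fraction of its maximum value, and one threshold cannot describe all of these outcomes. We split the agent into single-value pieces and report on a random piece.

\begin{definition}
Let $0=\ell_0<\ell_1<\dots<\ell_m=1$ list zero and the values taken by $q_i$. The \emph{slice} $(i,k)$ has weight $w_{ik}=\ell_k-\ell_{k-1}$, and allocation $x$ \emph{serves} it if $q_i(x)\ge\ell_k$. In the \emph{sliced auction}, slice $(i,k)$ bids $w_{ik}b_i$, and a set of slices is feasible if some allocation serves all of them. Its winners are the slices served by the selected allocation.

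Under \emph{sliced bicore feedback}, the seller takes any point of the bicore of the sliced auction and writes its prices as $w_{ik}p_{ik}$. For each agent $i$ it draws $k$ with probability $w_{ik}$. It reports $p_{ik}$, marked as a win if the slice is served and as a loss otherwise.
\end{definition}

The slices of $i$ served by $x$ have total weight $q_i(x)$. The winners of the sliced auction therefore have maximum total bid. A single-value agent has one slice, so the definition extends bicore feedback. An agent with position-specific values has at most one slice per position.

\begin{theorem}\label{thm:general}
Suppose agents with arbitrary valuations submit proportional bids and receive sliced bicore feedback. If each agent is empirical with probability at least $1-1/T$, then
\[
\E[\Wel]\ge\Bigl(1-\frac1e-\frac1K\Bigr)\E[\Opt]-n(R+1).
\]
\end{theorem}
\begin{proof}
Let $x_t$ be the selected allocation and $x_t^*$ an efficient one. Write $P_i^t(x)$ for the sum of $w_{ik}p_{ik}$ over the slices of $i$ served by $x$ in round $t$. By Lemma~\ref{lem:prices}(i) for the sliced auction,
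\begin{equation}\label{eq:slices}
\sum_iP_i^t(x_t^*)\le\sum_iP_i^t(x_t).
\end{equation}
The reports to agent $i$ are valid for the values $\bar v_i^t$ and bids $b_i^t$, with wins and losses as marked. Let $A_i$ be the set of rounds in which the drawn slice is served by $x_t^*$. On every run where the agent is empirical, Lemma~\ref{lem:integral} with $\lambda=1$ gives
\[
\sum_{t\in A_i}(c_1\bar v_i^t-p_i^t)\le U^i+R.
\]
On the other runs the left side is at most $T$ and $U^i\ge0$. So the inequality holds in expectation with $R+1$ in place of $R$.

Condition on everything that precedes the draw in round $t$. The expected contribution of that round to the left side is $c_1v_i^t(x_t^*)-P_i^t(x_t^*)$. Its expected contribution to $U^i$ is $v_i^t(x_t)-P_i^t(x_t)$. Summing over rounds and agents and applying~\eqref{eq:slices} completes the proof.
\end{proof}

\section{Feedback Policies}
\label{sec:policies}

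We return to single-value agents. The \emph{efficiency} of a policy for $n$ agents is the supremum of the numbers $c$ with the following property: for every sufficiently large $K$ there is a constant $M$ such that $\Wel\ge c\,\Opt-MR$ on all runs with $n$ empirical agents. Let $\lambda^*\approx1.146$ be the positive solution of $e^\lambda=\lambda+2$.

\begin{theorem}\label{thm:policies}
Let $n\ge4$. The following hold however a policy selects among its optimal vectors.
\begin{enumerate}
\item[(a)] The bicore policy has efficiency exactly $1-1/e$.
\item[(b)] The core policy has efficiency at least $1/(1+\lambda^*)\approx0.466$, and its efficiency tends to this number as $n\to\infty$.
\item[(c)] The VCG policy has efficiency between $(1-1/n)/(n+\ln n)$ and $1/(n-2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the guarantees here and give the matching runs in the appendix. The guarantee in (a) is Theorem~\ref{thm:main}.

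Let $S_t$ be an efficient set and let $\lambda\ge1$. Take $K$ large enough that $c_\lambda\ge0$. Apply Lemma~\ref{lem:integral} to each agent $i$, with $A$ the set of rounds in which $i\in S_t\cup W_t$. Adding the results gives
\[
\sum_t(c_\lambda v^t-p^t)(S_t\setminus W_t)\le(\lambda-c_\lambda)\Wel-(\lambda-1)\sum_tp^t(W_t)+\lambda nR.
\]
Drop the term with the winners' prices and add $\sum_tc_\lambda v^t(S_t\cap W_t)$ to both sides:
\begin{equation}\label{eq:losers}
c_\lambda\Opt\le\sum_t\bigl[c_\lambda v^t(S_t\cap W_t)+p^t(S_t\setminus W_t)\bigr]+(\lambda-c_\lambda)\Wel+\lambda nR.
\end{equation}
Under the core policy, Lemma~\ref{lem:prices}(ii) and $b^t\le v^t$ bound the bracket by $v^t(W_t)$. Thus $c_\lambda\Opt\le(1+\lambda-c_\lambda)\Wel+\lambda nR$. For $\lambda=\lambda^*$ and $K\to\infty$ we have $c_\lambda\to(\lambda+1)/(\lambda+2)$, and so $c_\lambda/(1+\lambda-c_\lambda)\to1/(1+\lambda)$. This gives the guarantee in (b).

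If instead $p^t(S_t\setminus W_t)\le\beta\,b^t(W_t)$ in every round, the bracket is at most $(c_\lambda+\beta)v^t(W_t)$. Hence
\begin{equation}\label{eq:beta}
c_\lambda\Opt\le(\beta+\lambda)\Wel+\lambda nR.
\end{equation}
For the VCG policy we may take $\beta=n$ by Lemma~\ref{lem:prices}(iii). The choice $\lambda=\ln n$ gives the guarantee in (c).
\end{proof}

The quantity $\beta$ governs efficiency much more generally. Call a policy \emph{regular} if its prices are a function of the current feasible sets and bids, scale with the bids, and satisfy the VCG constraints. Its \emph{covering ratio} is the supremum of $p(S\setminus W)/b(W)$ over all auctions with $n$ agents and $b(W)>0$, and all feasible $S$.

\begin{theorem}\label{thm:necessary}
A regular policy with covering ratio $\beta$ has efficiency between $(1-1/e)/(1+\beta)$ and $4/(2+\beta)$.
\end{theorem}

The lower bound is~\eqref{eq:beta} with $\lambda=1$, and the upper bound is proved in the appendix. Lahaie et al.\ suggest saving computation by enforcing only some of the bicore constraints. Within regular policies, such a shortcut keeps a constant efficiency precisely when no feasible group of losers is quoted more than a constant times the revenue.

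Our last result in this section explains why the agents must be assumed to act on the reports. It is also proved in the appendix.

\begin{proposition}\label{prop:rational}
For every $k\ge2$ there is an i.i.d.\ sequence of pod auctions with $k$ short ads, and two long ads that bid their privately observed values, with the following property. Under any feedback, if each short ad has expected regret $o(T)$ in its actual utility against always bidding zero, then $\E[\Wel]/\E[\Opt]\le(1+2\ln k)/k+o(1)$.
\end{proposition}

\section{Swap-Regret Bidders}
\label{sec:swap}

Mean-based learners are known to be open to manipulation, so it is natural to ask whether a constant guarantee survives with more careful algorithms. Suppose that, once the auction of round $t$ is fixed, each agent independently draws a multiplier from a distribution $\nu_t$. It then computes the rewards $r_t(a)=(1-a)v_t\one[av_t\text{ clears report }t]$. The agent has \emph{swap regret at most $R'$ on the reports} if
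\[
\sum_t\sum_a\nu_t(a)\bigl(r_t(\varphi(a))-r_t(a)\bigr)\le R'
\]
for every map $\varphi$ from multipliers to multipliers. The algorithm of \citet{bm07} ensures this with $R'=O(\sqrt{TK\log K})$ for every sequence of rewards in $[0,1]$. Its guarantee therefore applies even though $r_t$ depends on the multiplier that was drawn. Because of that dependence, the average $\sum_a\nu_t(a)r_t(a)$ need not match the agent's actual utility, even in expectation.

We assume here that the core or bicore policy selects the optimal vector $(\pi,\mu)$ of least Euclidean norm. This limits how sharply a report can react to the agent's own bid.

\begin{lemma}\label{lem:lipschitz}
Fix the feasible sets and the bids of all agents but $i$. Under either policy with least-norm selection, $p_i$ is a 1-Lipschitz function of $b_i$ on the set of losing bids.
\end{lemma}
\begin{proof}
The winning set is the same for all losing bids. By Lemma~\ref{lem:prices}, the constraints other than $p_i\ge b_i$ define a convex set of prices that does not depend on $b_i$. (The core policy chooses raises separately from discounts, so there we consider only the losers' prices.)

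For $\epsilon>0$ let $g(d)=d-\epsilon d^2$ for $d\ge0$, and $g(d)=-\infty$ for $d<0$. Maximize the sum of $g$ over the discounts and raises. The feasible region is compact and the maximizer is unique. As $\epsilon\to0$ it converges to the least-norm optimal vector, so it suffices to prove the claim for fixed $\epsilon$.

Let $\psi(y)$ be the largest contribution of the other agents when $p_i=y$, or $-\infty$ if this is infeasible. Then $\psi$ is concave, and $p_i$ is the unique maximizer of $\psi(y)+g(y-b_i)$. Let $y$ and $y'$ be the maximizers for losing bids $b$ and $b'=b+\delta$, where $\delta>0$. If $y'<y$, concavity gives
\[
g(y'-b)+g(y-b')\ge g(y-b)+g(y'-b').
\]
Using $y'$ for $b$ and $y$ for $b'$ then does not lower the sum of the two objectives, which contradicts uniqueness. If $y'>y+\delta$, concavity gives $\psi(y'-\delta)+\psi(y+\delta)\ge\psi(y)+\psi(y')$. Using $y'-\delta$ for $b$ and $y+\delta$ for $b'$ leads to the same contradiction. Hence $y\le y'\le y+\delta$.
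\end{proof}

\begin{theorem}\label{thm:swap}
Let $K$ be a multiple of 6, and let the seller use the core or bicore policy with least-norm selection. If all agents have single values and swap regret at most $R'$ on the reports, then $\E[\Wel]\ge\frac3{40}\E[\Opt]-nR'$.
\end{theorem}
\begin{proof}
Let $\varphi$ send every multiplier $a\le1/6$ to $1/3$ and fix the others. Consider one agent in one round, with value $v>0$. Condition on the past, the auction and the other bids. Write $p(a)$ for the price reported when the agent draws $a$. Let $B$ be the set of multipliers $a\le1/6$ that lose and have $p(a)<v/3$. Let $x=\nu(B)$, and let $\omega$ be the probability that the agent wins.

The agent's expected regret against $\varphi$ in this round is the expectation of $D=r(\varphi(a'))-r(a')$. Here $a$ and $a'$ are independent draws from $\nu$, and $r$ is computed from the report for $a$. We make two observations.
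\begin{itemize}
\item If $a,a'\in B$ and $a'\le a$, then $a'$ does not clear and $1/3$ does, so $D=2v/3$. This event has probability at least $x^2/2$.
\item Always $D\ge-v/3$, and $D<0$ requires that $a'\le1/6$ and that $a'$ clears. If in addition $a$ and $a'$ are both losing multipliers, then $av\le p(a)<a'v\le v/6$. Lemma~\ref{lem:lipschitz} gives $p(a')<v/3$, so $a,a'\in B$ and $a<a'$. Thus $D<0$ has probability at most $x^2/2+2\omega$.
\end{itemize}
It follows that $\E[D]\ge v(x^2-4\omega)/6$. Summing over agents and rounds,
\begin{equation}\label{eq:swap1}
\E\sum_{t}\sum_iv_i^t(x_i^t)^2\le4\,\E[\Wel]+6nR'.
\end{equation}

A multiplier that loses with price at most $v/6$ belongs to $B$. So $v(1-x)$ is at most the conditional expectation of $v\one[\text{win}]+6p\one[\text{lose}]$. Let $S_t$ be an efficient set. By Lemma~\ref{lem:prices}(ii), which applies to both policies,
\begin{equation}\label{eq:swap2}
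\E\sum_t\sum_{i\in S_t}v_i^t(1-x_i^t)\le\E\sum_t\bigl[v^t(S_t\cap W_t)+6\,b^t(W_t\setminus S_t)\bigr]\le6\,\E[\Wel].
\end{equation}
Finally, $x^2+(1-x)\ge3/4$ for all $x$. Adding~\eqref{eq:swap1} and~\eqref{eq:swap2} gives $\frac34\E[\Opt]\le10\,\E[\Wel]+6nR'$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The bicore was introduced to describe the bid updates that leave one allocation in place. We have shown that the same condition controls welfare over an arbitrary sequence of auctions, provided that bidders respond to their history of reports. For empirical bidders, complementarities cause no further worst-case loss under bicore feedback, while under VCG feedback they cost a factor of order $n$.

Several questions remain. The constant in Theorem~\ref{thm:swap} is unlikely to be tight. Our analysis does not cover bidders with short memories, or bidders who fit models whose induced rules are not closed under maximum and minimum. Finally, Theorem~\ref{thm:main} holds for every point of the bicore, which leaves the seller free to choose one on other grounds. It would be valuable to know which choice best protects individual bidders, and thereby gives them the least reason to disregard the reports.

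\begin{thebibliography}{99}

\bibitem[Bernheim and Whinston(1986)]{bw86}
B.~D. Bernheim and M.~D. Whinston. Menu auctions, resource allocation, and economic influence. \emph{Quarterly Journal of Economics}, 101(1), 1986.

\bibitem[Blum and Mansour(2007)]{bm07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Braverman et~al.(2018)]{bmsw18}
M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg. Selling to a no-regret buyer. In \emph{EC}, 2018.

\bibitem[Cesa-Bianchi et~al.(2024)]{cccfl24}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. The role of transparency in repeated first-price auctions with unknown valuations. In \emph{STOC}, 2024.

\bibitem[Deng et~al.(2022)]{dhlz22}
X.~Deng, X.~Hu, T.~Lin, and W.~Zheng. Nash convergence of mean-based learning algorithms in first price auctions. In \emph{WWW}, 2022.

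\bibitem[D\"utting and Kesselheim(2015)]{dk15}
P.~D\"utting and T.~Kesselheim. Algorithms against anarchy: Understanding non-truthful mechanisms. In \emph{EC}, 2015.

\bibitem[Esponda(2008)]{e08}
I.~Esponda. Information feedback in first price auctions. \emph{RAND Journal of Economics}, 39(2), 2008.

\bibitem[Feldman et~al.(2013)]{ffgl13}
M.~Feldman, H.~Fu, N.~Gravin, and B.~Lucier. Simultaneous auctions are (almost) efficient. In \emph{STOC}, 2013.

\bibitem[Feldman et~al.(2016)]{fln16}
M.~Feldman, B.~Lucier, and N.~Nisan. Correlated and coarse equilibria of single-item auctions. In \emph{WINE}, 2016.

\bibitem[Foscari et~al.(2026)]{ftp26}
L.~Foscari, M.~Tullii, and V.~Perchet. Do not trust the auctioneer: Learning to bid in feedback-manipulated auctions. arXiv:2605.22438, 2026.

\bibitem[Han et~al.(2020)]{hzfow20}
Y.~Han, Z.~Zhou, A.~Flores, E.~Ordentlich, and T.~Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.

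\bibitem[Hartline(2026)]{h26}
J.~Hartline. Robustness in mechanism design. arXiv:2610.01805, 2026.

\bibitem[Hartline et~al.(2023)]{hht23}
J.~Hartline, D.~Hoy, and S.~Taggart. Robust analysis of auction equilibria. arXiv:2310.03702, 2023.

\bibitem[Hoy et~al.(2013)]{hjw13}
D.~Hoy, K.~Jain, and C.~A. Wilkens. A dynamic axiomatic approach to first-price auctions. In \emph{EC}, 2013.

\bibitem[Jehiel(2011)]{j11}
P.~Jehiel. Manipulative auction design. \emph{Theoretical Economics}, 6(2), 2011.

\bibitem[Kolumbus and Nisan(2022)]{kn22}
Y.~Kolumbus and N.~Nisan. Auctions between regret-minimizing agents. In \emph{WWW}, 2022.

\bibitem[Lahaie et~al.(2025)]{lsz25}
S.~Lahaie, B.~Schaeffer, and Y.~Zhou. Bidder feedback in first-price auctions for video advertising. arXiv:2506.17058, 2025.

\bibitem[Lucier and Borodin(2010)]{lb10}
B.~Lucier and A.~Borodin. Price of anarchy for greedy auctions. In \emph{SODA}, 2010.

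\bibitem[Syrgkanis and Tardos(2013)]{st13}
V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:policies}}

In the constructions for Theorems~\ref{thm:policies} and~\ref{thm:necessary}, all agents choose among the multipliers. The grid size $K$ is fixed but arbitrarily large, $R$ is fixed, and $\Opt\to\infty$. The limit of $\Wel/\Opt$ is then an upper bound on efficiency. We use one observation repeatedly. If an agent's price is at least its value in every round, then all its scores are zero, and it is empirical whichever multipliers it uses.

\begin{proof}[Upper bound in Theorem~\ref{thm:policies}(a)]
This is the familiar equal-revenue construction, with a single slot. Agent 1 has value 1 and always bids 0. In the first $m$ rounds it is alone, and wins at price 0. In each round $t>m$, two rivals have value $y_t=1-m/t$ and bid it. Since the rivals tie, the policy reports $y_t$ to all three agents. The rivals' scores are therefore zero.

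For agent 1, a multiplier $a<1$ clears a report $t>m$ only if $t<m/(1-a)$. Its score is thus at most $m$, so multiplier 0 is always a leader. With $T=\lceil em\rceil$ we have $\Opt=T$ and
\[
\Wel=T-m\ln(T/m)+O(1)=(1-1/e)T+O(1).
\]
The same run occurs under the usual single-slot feedback.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:policies}(b)]
We again use a single slot. The core policy then reports the second-highest bid to the winner and the highest bid to the losers. There are $G$ groups of $k\ge8$ agents, and $K$ is a multiple of $k$. Each group first spends a stage winning with low values and high multipliers. It then spends a stage losing to the next group, with high values and multiplier 0.

Let $m\ge2$, $J=\lceil(1+\lambda^*)m\rceil$ and $a=1-1/k$. For $j=1,\dots,J$ put
\[
y_j=\frac j{m+j},\qquad x_j=\frac{y_j}a,\qquad x_j'=\frac{y_j}{a-1/K}.
\]
Since $J\le3m$ and $a-1/K\ge3/4$, these numbers are at most 1. Because $\ln(2+\lambda^*)=\lambda^*$,
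\[
\sum_jy_j\ge J-m\ln(1+J/m)\ge m,\qquad\text{and}\qquad\sum_jy_j=m+O(1).
\]
Stage $g=1,\dots,G$ involves groups $g$ and $g-1$ only, where group 0 is empty. It has $J$ blocks, and block $j$ consists of the following auctions.
\begin{enumerate}
\item Each member of group $g$ is alone in one auction, with value $x_j'-x_j$. Each member of group $g-1$ is alone in one auction, with value $1/(k-1)$. They all bid 0.
\item There are then $k$ contested auctions. In the $\ell$th, the $\ell$th member of group $g$ has value $x_j$ and uses multiplier $a$, so it bids $y_j$. The other members of group $g$ have value $x_j'$ and bid 0. The $\ell$th member of group $g-1$ has value 1 and bids 0.
\end{enumerate}
Every winner is told 0, and every loser in a contested auction of block $j$ is told $y_j$.

Consider a member of group $g$ in stage $g$. In block $j$ it wins total value $x_j'$. It also loses $k-1$ times, and those reports are cleared exactly by the multipliers $a'\ge a$. Over the block, a multiplier $a'<a$ gains $(1-a')x_j'$, and a multiplier $a'\ge a$ gains $(1-a')kx_j'$. Both $0$ and $a$ gain the maximum, which is $x_j'\le1$. They are thus leaders at the start of each block and within 1 of the lead during it. At the end of the stage their score is $w=\sum_jx_j'\ge m$, and each $a'<a$ has score $(1-a')w$.

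Now follow this agent through stage $g+1$. Let $u$ be the value it has won so far in that stage, so that multiplier 0 has score $w+u$. A multiplier $a'<a$ clears at most $ma'/(1-a')$ of the prices $y_j$. Its score is at most $(1-a')(w+u)+a'm\le w+u$. A multiplier $a'\ge a$ gains at most $\frac1k(1+\frac1{k-1})=\frac1{k-1}$ per block, and multiplier 0 gains this amount at the start of the block. Hence 0 remains a leader, and all agents are empirical with $\Delta=1$.

Each stage has welfare at most $k(w+J/(k-1))$. Each stage after the first has optimal welfare at least $kJ$. As $m\to\infty$,
\[
\frac{\Wel}{\Opt}\le\frac G{G-1}\left(\frac1{(1-2/k)(1+\lambda^*)}+\frac1{k-1}\right)+o(1).
\]
This bounds the efficiency for every $n\ge Gk$, since extra agents can be absent. Letting $G$ and $k$ grow proves the claim.
\end{proof}

\begin{remark}
In this run the agents choose unfavorably among nearly tied multipliers, and they incur linear regret. The bound concerns the class of empirical bidders as a whole. A particular algorithm in the class may do better under core feedback.
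\end{remark}

\begin{proof}[Upper bound in Theorem~\ref{thm:policies}(c)]
Use the pod from the introduction, with $k=n-2$ short ads and two long ads that bid their value of 1. This is the standard example of a bad equilibrium~\citep{h26}. We show that any empirical algorithms over the multipliers can be led into it.

In the first $m>K(k+1)\Delta$ rounds the long ads are absent, so every short ad wins at price 0. Multiplier 0 then leads by $m/K$. Afterwards the long ads are present, and their prices are always at least 1. In a round where all short ads bid 0, each is told the price 1, and no score changes. While every lead exceeds $\Delta$, a positive bid is exceptional for the agent that places it. There are at most $k\Delta$ such rounds, and each reduces a lead by at most 1. Every lead therefore stays above $\Delta$ throughout. It follows that $\Wel\le T+k(m+k\Delta)$, while $\Opt=kT$. Let $T\to\infty$.
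\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:necessary}]
There is nothing to prove if $\beta=0$. Otherwise take $0<\beta'<\beta$, and fix an auction with bids $b$, winners $W$, prices $p$ and a feasible set $S$ such that $p(S\setminus W)\ge\beta'b(W)>0$. Rescale so that all $2b_i$ and $p_i$ are at most 1. Let $K$ be even.

Give each winner the value $v_i=2b_i$ and the multiplier $1/2$. Give a loser with $b_i=0$ the value $p_i$ and the multiplier 0. Give any other loser the multiplier $a_i=\lceil Kb_i/p_i\rceil/K$ and the value $b_i/a_i$. These choices produce the bids $b$. Every loser has $v_i\le p_i$, and $v_i\to p_i$ as $K\to\infty$.

The run repeats the following cycle. First, each $i\in W$ with $b_i>0$ enters a single-slot auction with the same value and bid. Its rival is an agent outside $W$, who in that round has value and bid $(1-1/K)b_i$. Then the fixed auction is held.

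Agents outside $W$ have zero scores. In the single-slot auction, the VCG constraints put the price of $i$ in $[(1-1/K)b_i,b_i]$, so exactly the multipliers $a\ge1/2$ clear. Suppose that $i$ has been in $s$ single-slot auctions and $s'\le s$ copies of the fixed auction. Multiplier $1/2$ has score $(s+s')v_i/2$. Higher multipliers score less, and lower ones score at most $s'v_i$. Hence all agents are empirical with $\Delta=0$.

A cycle has welfare $4b(W)$ and optimal welfare at least $2b(W)+v(S\setminus W)$. Letting $K\to\infty$ and then $\beta'\to\beta$ gives the bound $4/(2+\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rational}]
The pod fits all the short ads or one long ad. The short ads have value 1. The long ads share a value $Y$, drawn afresh in each round with distribution function $F(y)=\min\{e^{y/2}/k,1\}$ for $y\ge0$. (Dividing all values by $2\ln k$ puts them in $[0,1]$.) The short ads win exactly when their bids add up to at least $Y$.

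Suppose a short ad bids $b$ and the other short ads bid $s$ in total. Its expected utility is
\[
(1-b)F(s+b)\le(1-b)e^{b/2}F(s)\le(1-b/2)F(s).
\]
Bidding zero earns $F(s)\ge1/k$, so the expected regret in this round is at least $b/(2k)$. By assumption, the expected sum of all short bids over the run is therefore $o(T)$.

The function $F$ is $\frac12$-Lipschitz on $[0,\infty)$, and $Y\le2\ln k$. A round in which the short bids add up to $y$ thus has expected welfare at most
\[
kF(y)+2\ln k\le1+ky/2+2\ln k.
\]
Hence $\E[\Wel]\le(1+2\ln k)T+o(T)$, while $\Opt\ge kT$.
\end{proof}

\end{document}
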